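# The Computational Price of Partial Sharing: Estimation Reduces to Detection under Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially-shared imaging regression writes the coefficient images of several data sources as weighted combinations of a few spatial components. Its existing guarantees concern the global minimizer of a nonconvex objective. We determine the accuracy available to efficient algorithms, in the low-degree sense, under arbitrary symmetric convex constraints on the weights and the components. The rate has two terms: the risk when one factor is known, and the squared radius at which the signal can be distinguished from zero. One estimator attains this rate, up to factors polynomial in the rank, the degree and logarithms, without an initial value or any assumption on signal strength or conditioning. For fixed rank and degree it runs in polynomial time after data-independent preprocessing. A matching lower bound holds for polynomial estimators. Both results extend to tensors of every fixed order and allow far fewer samples than pixels. For large images under a total variation constraint, a component shared by $k$ of $T$ sources has effective sample size $n\max(1,k/\sqrt T)$, whereas exhaustive search obtains $nk$.

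## 1 Introduction

Imaging studies often consist of several small groups of subjects whose brain-outcome associations overlap without being identical. Sui et al. (2025) address this with the partially-shared imaging regression (PAIR) model, in which each group combines a few piecewise smooth components with its own weights. Their theory indicates that sharing among $k$ groups multiplies the sample size by $k$. However, it concerns a global minimizer, and its design condition requires at least as many subjects per group as pixels.

The goal of this paper is to find how much of this gain can be computed. Total variation (TV) is only one possible constraint, and weights may be sparse, bounded, fused or coupled across components. We therefore seek one answer for all convex constraints.

There are two difficulties. First, the model is convex in each factor but not jointly, and an unspecified constraint suggests no initialization. Second, weak components may be easier to detect than strong ones and may hide them, so the components cannot simply be extracted one at a time.

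Previous studies have located computational thresholds one structure at a time, for sparse principal components (Berthet and Rigollet, 2013), submatrices (Ma and Wu, 2015) and tensors (Zhang and Xia, 2018). For general constraints, Cai et al. (2021) obtain statistical rates, Deshpande et al. (2014) study cone-constrained principal components, and Haeffele and Vidal (2020) give global optimality conditions that can be intractable to check. Closest to our question, Wang et al. (2023) ask whether the algorithms and barriers of sparse PCA extend to other structures. They prove local convergence for a class of unions of subspaces and treat path and tree sparsity end to end. In multi-source learning, Cai et al. (2026) give sharp rates for unstructured shared subspaces, and Xiang and Zhou (2026) connect unknown source signs to sparse PCA.

We measure tractability by low-degree polynomials (Hopkins and Steurer, 2017; Kunisky et al., 2019). For a given prior, estimation can be much harder than detection (Schramm and Wein, 2022; Li, 2026). For a single orthosymmetric convex set, Jia and Polyanskiy (2025) relate the two tasks without computational restrictions.

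Theoretically, we show that in the minimax problem, detection is the only additional cost of not knowing the factors. This holds for every choice of symmetric convex constraints on the factor matrices, including constraints that differ between components or couple them. The efficient rate then follows from an overlap calculation and from convex estimation problems.

Finally, we carry out this calculation for PAIR. Full sharing improves the effective sample size by $\sqrt T$. Sharing within an unknown set of at most $\sqrt T$ sources does not improve its order at all.

## 2 Problem Description

Each of $T$ sources supplies $n$ independent observations from
$$y_{ti}=\langle X_{ti},C_t\rangle+\varepsilon_{ti},\qquad C_t=\sum_{r=1}^R w_{tr}B_r\in\mathbb R^{p\times q}.\tag{1}$$
As in the theory of Sui et al. (2025), scalar covariates are omitted and the loss is $T^{-1}\sum_t\|\widehat C_t-C_t\|^2$. Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm of a vector, tensor or linear map. We ask:

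- (Q1) Given convex constraints on $W=(w_{tr})$ and on $(B_1,\dots,B_R)$, what error can an efficient estimator attain?
- (Q2) Under a TV constraint, what is the effective sample size of a component shared by $k$ sources?

## 3 Methodology

### 3.1 Factor Models with Convex Constraints

Fix $m\ge2$ and constraint sets $\mathcal K_i\subset\mathbb R^{N_i\times R}$, $i\in[m]$. Put $N=\prod_iN_i$ and
$$\Phi(A_1,\dots,A_m)=\sum_{r=1}^R A_1e_r\otimes\cdots\otimes A_me_r,\qquad \mathcal C=\Phi(\mathcal K_1\times\cdots\times\mathcal K_m).$$
PAIR has $m=2$, with $A_1=W$ and the vectorized images as the columns of $A_2$. Larger $m$ covers repeated visits and low-rank images. We first study
$$Y=\Theta+Z,\qquad\Theta\in\mathcal C,\tag{2}$$
where $Z$ has independent standard normal entries, and then transfer the results to (1).

For even $d\ge2$, the squared *detection radius* is
$$\Delta_d=\sup\big\{\lambda^2:\ \text{some law on }\{\Theta\in\mathcal C:\|\Theta\|=\lambda\}\text{ has }\mathbb E\langle\Theta,\Theta'\rangle^d\le1\big\},\tag{3}$$
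where $\Theta,\Theta'$ are independent draws from that law. Such overlap moments govern degree-$d$ tests of $\Theta=0$ (Kunisky et al., 2019).

### 3.2 Estimation and Implementation

For $m=2$, the estimator rests on the identity
$$WB^\top=\widehat WB^\top+W\widehat B^\top-\widehat W\widehat B^\top+(W-\widehat W)(B-\widehat B)^\top.$$
If $\widehat W$ and $\widehat B$ are feasible, the last term lies in $4\mathcal C$. If that term is also undetectable, it must be small. Each remaining term has a known factor. Neither $\widehat W$ nor $\widehat B$ needs to be accurate by itself.

The estimator has three stages.

1. **Exploration.** Polynomial tests are converted into directions correlated with the factors. This continues until new directions add little to those already found.
2. **Convex feasibility.** The information collected is turned into convex constraints, which are solved for $\widehat A_i\in\mathcal K_i$.
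3. **Linearization.** The known-factor problems are solved, and a held-out copy of the data selects among the candidates.

Several ingredients are borrowed: Gaussian cloning (Brennan et al., 2018), cross approximation (Goreinov et al., 1997), determinant doubling (Abbasi-Yadkori et al., 2011), the perceptron update, and estimation in a tangent space (Zhang et al., 2020).

## 4 Theoretical Guarantees

Constants denoted $c$ depend only on $m$ and may change between occurrences.

**Assumption 1.** Each $\mathcal K_i$ is compact, convex, symmetric about zero, and contained in the ball of radius $\rho\ge2$. The Euclidean projection onto it is available.

Write $\ell=R+d+\log(N\rho)$.

**Assumption 2.** For each $i$, an estimator $\mathcal E_i$ is available for the problem in which all factors except $A_i$ are known. For all feasible $A=(A_1,\dots,A_m)$ and all fixed arrays $\xi$,
$$\mathbb E\|\mathcal E_i(\Phi(A)+\xi+Z;A_{-i})-\Phi(A)\|^2\le\mathcal R_0+\ell\|\xi\|^2.$$

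Assumption 2 serves to define $\mathcal R_0$. Any 1-Lipschitz estimator satisfies it with $\mathcal R_0$ equal to twice its worst-case risk. Convex least squares is always such an estimator.

**Theorem 1.** *Under Assumptions 1 and 2, for every even $d\ge2$ there is a randomized estimator in model (2) with*
$$\sup_{\Theta\in\mathcal C}\mathbb E\|\widehat\Theta-\Theta\|^2\le\ell^c(\Delta_d+\mathcal R_0).$$
*It uses $(\ell\rho)^{cR^2}N^{cd}$ arithmetic operations, projections and calls to the $\mathcal E_i$. It also uses $m$ stored tensors, of total size at most $mN^{cd}$, that depend only on $\mathcal C$ and $d$.*

No lower bound on a singular value is required, and the factors need not be identifiable. We do not bound the time needed to find the stored tensors in general. In Section 5 they are explicit.

We next show that the detection term is necessary.

**Theorem 2.** *Under Assumption 1, every estimator whose entries are polynomials of degree at most $d/2$ in $Y$ satisfies*
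$$\sup_{\Theta\in\mathcal C}\mathbb E\|\widehat\Theta-\Theta\|^2\ge\frac{\Delta_d}{102\,d^2}.$$

Revealing factors can only help, so the known-factor risk is necessary too. Hence, whenever the $\mathcal E_i$ are rate-optimal for their convex problems, the two theorems identify the efficient rate as
$$\Delta_d+\mathcal R_0$$
up to $\ell^c$. A statistical-computational gap then occurs exactly when $\Delta_d$ is of larger order than the minimax risk.

We now return to regression, with the first mode indexing the sources.

**Assumption 3.** The images have independent standard normal pixels. The errors are independent centered normal variables, independent of the images. The responses are standardized, so $\operatorname{Var}(\varepsilon_{ti})=1-\|C_t\|^2$, and $\|C_t\|\le1$ throughout the class. Finally, $n\ge32\log(2T)$.

A known nonsingular pixel covariance is covered by whitening, which preserves convexity and turns the loss into prediction error.

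**Theorem 3.** *Suppose that Assumption 3 holds and that the arrays $\frac{\sqrt n}{2}(C_t)_{t\le T}$ range over a class $\mathcal C$ satisfying Assumptions 1 and 2. After one pass through the data, the algorithm of Theorem 1 attains*
$$\sup\mathbb E\frac1T\sum_t\|\widehat C_t-C_t\|^2\le\ell^c\,\frac{\Delta_d+\mathcal R_0}{nT}.$$
*Every estimator of degree at most $d/2$ in the images and responses has worst-case risk at least $\Delta_d/(102d^2nT)$.*

## 5 Application to Partially-shared Images

Let $p=q$ be a power of two, and let $\|\cdot\|_{\rm TV}$ be the sum of absolute differences between adjacent pixels. Given $k_r\in[T]$ and radii $v_r$, consider (1) with
$$|w_{tr}|\le1,\qquad\#\{t:w_{tr}\ne0\}\le k_r,\qquad\|B_r\|_{\rm TV}\le v_r,\qquad\|B_r\|\le1/R.$$
The supports are unknown and may overlap. In this section $\ell=R+d+\log(nTpq)$. Define
$$n_r=n\max\Big(1,\frac{k_r}{\sqrt T}\Big),\qquad\Psi=\frac1T\sum_{r=1}^R\frac{k_rv_r}{\sqrt{n_r}}.$$

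**Theorem 4.** *Suppose that Assumption 3 holds, $n\ge\sqrt T$, and $1\le v_r\le\min(\sqrt{n_r},\,p/\sqrt{n_r})$ for all $r$.*

1. *The estimator of Theorem 3, with explicit stored tensors, has risk at most $\ell^c(Tpq)^{1/(2d)}\Psi$.*
2. *Every estimator of degree at most $d/2$ has worst-case risk at least $\ell^{-c}\Psi$.*
3. *Exhaustive search has risk at most $\ell^cT^{-1}\sum_rk_r\big(v_r/\sqrt{nk_r}+1/n\big)$.*

For fixed $R$, the first two bounds agree up to an arbitrarily small power in polynomial time, and up to logarithms in quasi-polynomial time. Comparison with the third answers (Q2):

| Sharing of component $r$ | Sample size for exhaustive search | Efficient sample size |
|---|---|---|
| $k_r\le\sqrt T$ | $nk_r$ | $n$ |
| $\sqrt T<k_r<T$ | $nk_r$ | $nk_r/\sqrt T$ |
| $k_r=T$ | $nT$ | $n\sqrt T$ |

## 6 Discussion

We reduced efficient estimation in factor models with convex constraints to detection and to the known-factor problems. The estimator is designed to establish the rate, and we have not optimized it for practical use.

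Several limitations remain. The lower bounds are unconditional for polynomial estimators. Their extension to all efficient algorithms is a heuristic with known exceptions (Buhai et al., 2025), and our estimator is not itself a polynomial. The dependence on $R$ is not sharp, so the results are informative when the number of components is small. Asymmetric constraints, such as nonnegative weights, inherit the upper bound after symmetrization but may admit better rates. Non-Gaussian images and unknown pixel covariances also remain open.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.
- Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
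- Buhai, R.-D., Hsieh, J.-T., Jain, A., and Kothari, P. K. (2025). The quasi-polynomial low-degree conjecture is false. *FOCS*.
- Cai, T., Chakraborty, A., and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.
- Cai, T., Li, H., and Ma, R. (2021). Optimal structured principal subspace estimation: Metric entropy and minimax rates. *JMLR*, 22.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8.
- Deshpande, Y., Montanari, A., and Richard, E. (2014). Cone-constrained principal component analysis. *NeurIPS*.
- Goreinov, S., Tyrtyshnikov, E., and Zamarashkin, N. (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 261.
- Haeffele, B. and Vidal, R. (2020). Structured low-rank matrix factorization: Global optimality, algorithms, and applications. *IEEE TPAMI*, 42.
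- Hopkins, S. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: Community detection and related problems. *FOCS*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.
- Kunisky, D., Wein, A., and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.
- Li, Z. (2026). Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410.
- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*, 43.
- Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50.
- Sui, Y., Xu, Q., Li, T., Bai, Y., and Qu, A. (2025). Partially-shared imaging regression on integrating heterogeneous brain-cognition associations across Alzheimer's diagnoses. arXiv:2505.24259.
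- Wang, G., Lou, M., and Pananjady, A. (2023). Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535.
- Xiang, Y. and Zhou, Y. (2026). Can metadata fix the gauge? Calibration turns sparse multi-source learning from sparse PCA into sparse mean recovery. arXiv:2610.25663.
- Zhang, A., Luo, Y., Raskutti, G., and Yuan, M. (2020). ISLET: Fast and optimal low-rank tensor regression via importance sketching. *SIAM J. Math. Data Sci.*, 2.
- Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. *IEEE Trans. Inform. Theory*, 64.

## A Proofs of Theorems

The proofs use five lemmas, collected in Section A.1.

A *test seminorm* of even degree $k$ has the form
$$|x|=\Big(\int\langle a,x\rangle^k\,d\mu(a)\Big)^{1/k}=\langle F,x^{\otimes k}\rangle^{1/k},\qquad F=\int a^{\otimes k}d\mu(a),\quad\|F\|\le1,$$
for a nonnegative measure $\mu$. In particular $|x|\le\|x\|$. Given test seminorms $|\cdot|_i$ on $\mathbb R^{N_i}$, call $\phi_i$ *admissible* if $|\langle\phi_i,v\rangle|\le|v|_i$ for all $v$. Write $X(\phi_1,\dots,\phi_m)=\langle X,\otimes_i\phi_i\rangle$, and let $\|X\|_\vee$ be its supremum over admissible $\phi_1,\dots,\phi_m$.

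### Proof of Theorem 1

If $\mathcal C$ lies in the unit ball, then $\Delta_d=\max_{\mathcal C}\|\Theta\|^2$ and the zero estimator suffices. Otherwise a point mass shows that $\Delta_d\ge1$. Lemma 1 then supplies test seminorms $|\cdot|_i$ of a common degree $\bar d\le cd$ such that
$$\|X\|^2\le\Delta'\max(1,\|X\|_\vee^2)\quad\text{for all }X\in\mathcal C,\tag{4}$$
with $\Delta'=2R^{2m}\Delta_d$. Their tensors $F_i$ are the stored tensors. We prove the bound $\ell^c(\Delta'+\mathcal R_0)$ for any $\Delta'\ge1$ satisfying (4).

*Step 0: Conventions.* An orthogonal transformation of $Y$ and $k-1$ artificial noise arrays produces $k$ independent copies of $\Theta/\sqrt k+Z$. We need only $k\le\ell^c$. Replace $A_1$ by $A_1/\sqrt k$ and rescale the final output. At the cost of a factor $\ell^c$ in the risk, we may thus assume a supply of $\ell^c$ *fresh copies* of $Y$. A quantity is *known* if the algorithm has already computed it.

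Let $\delta=\ell^{-c_0}$, and write $a\lesssim b$ for $a\le(\ell/\delta)^cb$. We use two bounds, each of which fails with probability at most $c\delta$ conditionally on the past:

- (M) $\|\xi\|\le\delta^{-1}(\mathbb E\|\xi\|^2)^{1/2}$, by Markov's inequality.
- (CW) $|f|\ge\delta^m(\mathbb Ef^2)^{1/2}\ge\delta^m|\mathbb Ef|$ for a real polynomial $f$ of degree at most $m$ in Gaussian variables (Carbery and Wright, 2001).

Rotating and taking real parts gives $|f|\ge\delta^m|\mathbb Ef|$ for complex $f$ as well.

We call these failures *exceptional events*. Step 5 adds one further exceptional event per use. Their total number is at most $\ell^{c_1}$, where $c_1$ does not depend on $\delta$. Fix $c_0$ so large that with probability at least $1/2$ none occurs.

*Step 1: Some round is idle.* Let $\Theta=\Phi(A)$, and let $U_i$ be the column space of $A_i$. The algorithm maintains one subspace of each $\mathbb R^{N_i}$, initially zero. In each round it *appends* at most $\ell^c$ known vectors to these subspaces. Let $P_i$ and $P_i'$ be the orthogonal projections onto the $i$th subspace at the start and end of the round.

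Set $\zeta=\rho^{-2m^2}$. Call the round *idle* if
$$\|P_i'u\|^2\le2\|P_iu\|^2+\zeta\|u\|^2\quad\text{for all }i\text{ and all }u\in U_i.\tag{5}$$
The quadratic forms $\zeta\|u\|^2+\|P_iu\|^2$ on $U_i$ never decrease, and their eigenvalues lie in $[\zeta,1+\zeta]$. A round that is not idle at least doubles the product of their determinants. We run $\lfloor mR\log_2(1+1/\zeta)\rfloor+1$ rounds, so one of them is idle.

An idle round in a run without exceptional events is *good*. Steps 2–5 are executed in every round, and their conclusions are asserted for a good round. These conclusions are deterministic consequences of (5) and the absence of exceptional events. We never condition on idleness.

*Step 2: Cross approximation.* Let $M=(\otimes_iP_i)\Theta$ and $\widehat M=(\otimes_iP_i)Y$, with $Y$ fresh. By (M),
$$\|\widehat M-M\|\le\eta:=\delta^{-1}\Big(1+\prod_i\operatorname{rank}P_i\Big)^{1/2}\lesssim1.$$
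Compute the singular value decomposition of each mode-$i$ unfolding, $\widehat M_{(i)}=\sum_j\sigma_{ij}a_{ij}b_{ij}^\top$, in decreasing order. Retain the indices $j\le R$ with $\sigma_{ij}>\eta$. Abort the run if some $\sigma_{ij}>\rho^m+\eta$, which happens only on an exceptional event since $\|\Theta\|\le\rho^m$.

For retained indices and $\mathbf j=(j_1,\dots,j_m)$, define
$$u_{ij}=\frac{\Theta_{(i)}b_{ij}}{\sigma_{ij}}\in U_i,\qquad g_{\mathbf j}=\widehat M(a_{1j_1},\dots,a_{mj_m}),\qquad E=\Theta-\sum_{\mathbf j}g_{\mathbf j}\bigotimes_iu_{ij_i}.\tag{6}$$
The $g_{\mathbf j}$ are known and satisfy $|g_{\mathbf j}|\le\min_i\sigma_{ij_i}$. Also $E\in\otimes_iU_i$, $\|u_{ij}\|\le\rho^m$ and $\|E\|\le2R^m\rho^{m^2}$.

Since $P_i\Theta_{(i)}b_{ij}=M_{(i)}b_{ij}$, we have $\|P_iu_{ij}-a_{ij}\|\le\eta/\sigma_{ij}\le1$. Replacing one factor at a time gives
$$|g_{\mathbf j}|\,\big\|\otimes_iP_iu_{ij_i}-\otimes_ia_{ij_i}\big\|\le m2^{m-1}\eta.$$
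Because $M_{(i)}$ has rank at most $R$, the discarded $\sigma_{ij}^2$ sum to at most $(R+1)\eta^2$ in each mode. Thus
$$\Big\|\widehat M-\sum_{\mathbf j}g_{\mathbf j}\otimes_ia_{ij_i}\Big\|^2\le m(R+1)\eta^2.$$
Together these bounds show that $\|(\otimes_iP_i)E\|\lesssim1$.

Now apply (5) and its tensor product over the modes. We obtain $\|P_i'u_{ij}\|\le3$ and
$$\|(\otimes_iP_i')E\|^2\le2^m\|(\otimes_iP_i)E\|^2+3^m\zeta\|E\|^2\lesssim1.$$
Consequently, any vectors $h_i$ appended during the round satisfy
$$|\langle h_i,u_{ij}\rangle|\le3\|h_i\|,\qquad|E(h_1,\dots,h_m)|\lesssim\prod_i\|h_i\|.\tag{7}$$

*Step 3: Observing the residual.* Let $x$ be an unknown tensor determined by $\Theta$ and the past. We use two notions. Each refers to a routine that uses at most $\ell^c$ copies and appends at most $\ell^c$ vectors.

- The tensor $x$ is *tame* if, given any known $G$, the routine ensures $|\langle G,x\rangle|\lesssim\|G\|$ in a good round. By Lemma 2(i), one can then ensure $\|\mathcal Lx\|\lesssim\|\mathcal L\|$ for any given known linear map $\mathcal L$.
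- The tensor $x$ *has a proxy* if, given any known $\mathcal L$, the routine returns $\widetilde x$ with $\|\mathcal L(\widetilde x-x)\|\lesssim\|\mathcal L\|$ in a good round. Conditionally on the past, $\widetilde x$ must have mean $x$ and be a polynomial of degree at most $m$ in fresh Gaussian noise.

Each $u_{ij}$ is tame: append $G$ and use (7). By (M), it has the proxy
$$\widetilde u_{ij}=Y_{(i)}b_{ij}/\sigma_{ij}=u_{ij}+z_{ij}/\sigma_{ij},$$
where $z_{ij}$ is standard normal.By Lemma 2(ii), every tensor product of at most $m$ of the $u_{ij}$ is tame. The same lemma with $G=F_i$ gives, after taking a $\bar d$th root,
$$|u_{ij}|_i\lesssim1.\tag{8}$$

We claim that $\widetilde E=Y-\sum_{\mathbf j}g_{\mathbf j}\otimes_i\widetilde u_{ij_i}$ is a proxy for $E$, where $Y$ and the $\widetilde u_{ij}$ use separate fresh copies. It is unbiased and has degree at most $m$. Apart from $Z$, its error consists of at most $(2R)^m$ terms
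$$-\frac{g_{\mathbf j}}{\prod_{i\in S}\sigma_{ij_i}}\ \bigotimes_{i\in S}z_{ij_i}\otimes\bigotimes_{i\notin S}u_{ij_i},\qquad\emptyset\ne S\subset[m].$$
The scalar coefficient has absolute value at most one.

Reshape $\mathcal L$ into a map $\mathcal L_S$ whose inputs are the modes outside $S$, so that $\|\mathcal L_S\|=\|\mathcal L\|$. The image of the displayed term under $\mathcal L$ has second moment at most $\|\mathcal L_S(\otimes_{i\notin S}u_{ij_i})\|^2$. Tameness makes this $\lesssim\|\mathcal L\|^2$, and (M) proves the claim.

*Step 4: The residual is undetectable.* We first show that $E$ is tame. We prove by induction on $k\le m$ that, for a known unit tensor $G$ on the first $k$ modes and known unit vectors $h_{k+1},\dots,h_m$, one can ensure
$$|\langle E,G\otimes h_{k+1}\otimes\cdots\otimes h_m\rangle|\lesssim1.\tag{9}$$
For $k=1$, append all the vectors and use (7).

For $k>1$, contract $E$ with $h_{k+1},\dots,h_m$. View the result $H$, and also $G$, as $(N_1\cdots N_{k-1})\times N_k$ matrices. The left side of (9) is $|\operatorname{tr}(G^\top H)|$. Since $H$ has rank at most $R$, it suffices to bound an eigenvalue $\lambda$ of $G^\top H$ of largest modulus. Let $f$ be a complex unit left eigenvector for $\lambda$.

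Start from a standard normal $b_0$ and iterate
$$b_{t+1}=G^\top\widetilde H_tb_t,$$
where $\widetilde H_t$ comes from a fresh proxy for $E$. The linear map taking $E$ to $G^\top Hb_t$ has norm $\|b_t\|$, so the proxy error is $\lesssim\|b_t\|$. Lemma 2(i), applied to $G^\top$, gives a known unit $h$ with $\|G^\top Hb_t\|\lesssim|h^\top Hb_t|$. The induction hypothesis makes this $\lesssim\|b_t\|$. Hence $\|b_{t+1}\|\le L\|b_t\|$ for some $L\lesssim1$.

On the other hand, (CW) gives $|f^*b_{t+1}|\ge\delta^m|\lambda|\,|f^*b_t|$. After $t=1+\lceil\log N\rceil$ iterations,
$$\big(\delta^m|\lambda|/L\big)^t\le\|b_0\|/|f^*b_0|\lesssim\sqrt N.$$
The last bound uses (M), and (CW) for the larger of the real and imaginary parts of $f$. Thus $|\lambda|\lesssim1$, proving (9).

Now $E$ is tame and has a proxy. Apply Lemma 2(ii) to $F=\otimes_iF_i$, regarded as a tensor of order $\bar d$ on $\mathbb R^N$. This gives $\langle F,E^{\otimes\bar d}\rangle^{1/\bar d}\lesssim1$. For admissible $\phi_i$, integrating one mode at a time shows that
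$$E(\phi_1,\dots,\phi_m)^{\bar d}\le\int E(a_1,\dots,a_m)^{\bar d}\prod_id\mu_i(a_i)=\langle F,E^{\otimes\bar d}\rangle.$$
Therefore
$$\|E\|_\vee\lesssim1.\tag{10}$$

*Step 5: Learning the detectable part of each $u_{ij}$.* Fix a retained pair $(i,j)$. Put
$$J=\lceil4\sigma_{ij}\rceil,\qquad x=x_{ij}=\sigma_{ij}u_{ij}/\sqrt J.$$
Cloning $Y_{(i)}b_{ij}$ turns one fresh copy of $Y$ into $J$ independent observations of $x$ with standard normal noise. We can therefore take $J$ adaptive steps using only $\ell^c$ copies of $Y$.

Start from $x^0=0$. At step $t$, apply Lemma 2(ii) to $F_i$ and $x-x^t$, using these observations as proxies. Nothing is appended and idleness is not needed. With probability at least $1/2$, one of the resulting unit vectors $h$ satisfies
$$1+|\langle h,x-x^t\rangle|\gtrsim|x-x^t|_i.$$
Repeat this $\lceil\log_2(2J/\delta)\rceil$ times. Then use one further observation to select the signed candidate $h^t$ with the largest estimated inner product with $x-x^t$.

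By a Gaussian union bound, the selection error is $\lesssim1$ except with probability $\delta/(2J)$. So there is a known $L_0\lesssim1$ such that, outside one exceptional event of probability at most $\delta$, all $t<J$ satisfy
$$|x-x^t|_i>L_0\quad\Longrightarrow\quad\langle h^t,x-x^t\rangle\ge1.$$
Set $x^{t+1}=x^t+h^t$, and append only $x^J$.

Suppose that $|x-x^t|_i>L_0$ for every $t<J$. Each step then reduces $\|x-x^t\|^2$ by at least one, so
$$2\langle x,x^J\rangle\ge J+\|x^J\|^2\ge2\sqrt J\,\|x^J\|.$$
It follows that $x^J\ne0$ and $\langle u_{ij},x^J\rangle\ge4\|x^J\|$, contradicting (7). Hence one of the known iterates, denoted $\bar x_{ij}$, satisfies
$$|x_{ij}-\bar x_{ij}|_i\le L_0.\tag{11}$$

*Step 6: Convex feasibility.* From now on, to *guess* a quantity means to run the rest of the algorithm for every value in a finite list. Guess the good round and the iterates in (11).

Define a seminorm on $\mathbb R^{N_i}$ and a norm on $\mathbb R^R$ by
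$$\nu_i(v)=\min_\alpha\Big\{\|\alpha\|_1+\Big|v-\sum_j\alpha_jx_{ij}\Big|_i\Big\},\qquad[\beta]_i=\nu_i(A_i\beta)+\rho^{-m}\|\beta\|.$$
Choose an Auerbach basis $\beta_1,\dots,\beta_R$ for this norm. That is, $[\beta_l]_i=1$, and the coordinates of every $\beta$ in this basis have absolute value at most $[\beta]_i$. Then $\|\beta_l\|\le\rho^m$, and there are $\alpha_{lj}\in[-1,1]$ with $|A_i\beta_l-\sum_j\alpha_{lj}x_{ij}|_i\le1$.

From fixed grids, guess $\beta_l'$ within $1/\rho$ of $\beta_l$, and $\alpha_{lj}'\in[-1,1]$ within $\rho^{-m}$ of $\alpha_{lj}$. By (11), the known convex function
$$\Lambda_i(A')=\max_l\Big|A'\beta_l'-\sum_j\alpha_{lj}'\bar x_{ij}\Big|_i$$
satisfies $\Lambda_i(A_i)\le2+R+RL_0$.

Minimize $\Lambda_i$ over $\mathcal K_i$ to within one, and call the result $\widehat A_i$. Since $\Lambda_i$ is $2\rho^m$-Lipschitz, projected subgradient descent needs $\rho^c$ iterations. With $D_i=A_i-\widehat A_i$, we obtain $|D_i\beta_l|_i\lesssim1$ for every $l$. Thus, for some $L_1\lesssim1$,
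$$|D_i\beta|_i\le L_1[\beta]_i\quad\text{for all }\beta\in\mathbb R^R.\tag{12}$$

*Step 7: Terms with two errors are small.* For $S\subset[m]$, let $\Phi_S$ be $\Phi$ evaluated at $D_i$ for $i\in S$ and at $A_i$ otherwise. Fix $S$ with $|S|\ge2$ and admissible $\phi_1,\dots,\phi_m$.

For $i\in S$, apply the Hahn–Banach theorem on the graph $\{(A_i\beta,\beta)\}$. By (12), this gives
$$D_i^\top\phi_i=L_1(A_i^\top\psi_i+\rho^{-m}\xi_i),\qquad\|\xi_i\|\le1,\qquad|\langle\psi_i,\cdot\rangle|\le\nu_i(\cdot).$$
So $\psi_i$ is admissible and $|\langle\psi_i,x_{ij}\rangle|\le1$. As $J\le5\sigma_{ij}$, the latter bound implies
$$|\langle\psi_i,u_{ij}\rangle|\le\sqrt{5/\sigma_{ij}}.\tag{13}$$

Put $\psi_i=\phi_i$ for $i\notin S$. Admissible vectors have norm at most one, so $\|A_i^\top\psi_i\|\le\rho$. Expanding the product gives
$$|\Phi_S(\phi_1,\dots,\phi_m)|\le L_1^{|S|}\big(|\Theta(\psi_1,\dots,\psi_m)|+2^m\big).$$
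Substitute the decomposition (6) for $\Theta$. The term $E$ contributes $\lesssim1$ by (10). In each other term, two factors satisfy (13), and these cancel $|g_{\mathbf j}|\le\min_i\sigma_{ij_i}$. The remaining factors are $\lesssim1$ by (8). Hence $\|\Phi_S\|_\vee\lesssim1$.

By convexity and symmetry, $D_i/2\in\mathcal K_i$, so $2^{-|S|}\Phi_S\in\mathcal C$. Now (4) yields
$$\|\Phi_S\|^2\lesssim\Delta'\qquad(|S|\ge2).\tag{14}$$

*Step 8: Linearization and selection.* Let $\Theta_0=\Phi(\widehat A)$. Let $\Theta_i$ be obtained from $\Theta_0$ by replacing $\widehat A_i$ with $A_i$. Expanding $\widehat A_i=A_i-D_i$ gives
$$\Theta=\sum_{i=1}^m\Theta_i-(m-1)\Theta_0+\Xi,\qquad\Xi=\sum_{|S|\ge2}(-1)^{|S|}(|S|-1)\Phi_S.$$
By (14), $\|\Xi\|^2\lesssim\Delta'$.

Let $\mathcal H_i$ be the span of the $R$ known tensors $\otimes_{l\ne i}\widehat A_le_r$, and let $Q_i$ project onto $\mathbb R^{N_i}\otimes\mathcal H_i$. Then
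$$Q_i\Theta=\Theta_i+Q_i\Xi+\Gamma_i,\qquad\Gamma_i\in\operatorname{col}(\widehat A_i)\otimes\mathcal H_i,\qquad\|\Gamma_i\|\le2m\rho^m.$$
The space containing $\Gamma_i$ is known and has dimension at most $R^2$. Guess $\Gamma_i'$ within distance one of $\Gamma_i$.

With fresh $Y$ and artificial noise $Z'$, form $Q_iY-\Gamma_i'+(I-Q_i)Z'$. This array equals $\Theta_i$, plus standard normal noise, plus a perturbation of squared norm $\lesssim\Delta'$ that is determined by the past. By Assumption 2 and (M), applying $\mathcal E_i$ to it gives $\|\widehat\Theta_i-\Theta_i\|^2\lesssim\mathcal R_0+\Delta'$. The candidate $\sum_i\widehat\Theta_i-(m-1)\Theta_0$ therefore has squared error $\lesssim\mathcal R_0+\Delta'$.

There are at most $(\ell\rho)^{cR^2}$ combinations of guesses, and with probability at least $1/2$ one produces such a candidate. Repeat the procedure independently $\lceil2m\log_2\rho\rceil$ times, and add zero to the list. The probability that every repetition fails is at most $\rho^{-2m}$, and the zero candidate has squared error at most $\rho^{2m}$. Selecting the candidate nearest to a fresh copy proves the risk bound, by Lemma 3.

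All intermediate arrays have at most $N^{cd}$ entries, apart from a factor $\ell^c$. This gives the stated running time. ∎

The proof uses Assumption 2 for $\mathcal E_i$ only when the unknown factor is a scalar multiple of the true $A_i$. The estimators $\mathcal E_i$ may therefore exploit additional structure, such as exact sparsity.

### Proof of Theorem 2

Take any law permitted in (3). Multiply its draws by an independent random sign and by $1/(10d)$. The new law is supported on $\mathcal C$ and satisfies the conditions of Lemma 4. Its Bayes risk over polynomials of degree at most $d/2$ is at least $0.99\lambda^2/(100d^2)$. Take the supremum over $\lambda$. ∎

### Proof of Theorem 3

*Step 1: Upper bound.* As before, we may assume $\Delta_d\ge1$. Apply Lemma 5 to each source. The resulting array is within total variation distance $2Te^{-n/8}$ of model (2) with $\Theta=\frac{\sqrt n}2(C_t)_t$.

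Apply Theorem 1, multiply the output by $2/\sqrt n$, and project each $\widehat C_t$ onto the unit ball. The loss is then at most $4$. The approximation adds at most $8Te^{-n/8}\le c/(nT)$ to the risk, because $n\ge32\log(2T)$.

*Step 2: Lower bound.* Let $\sqrt n(C_t)_t$ have the law constructed in the proof of Theorem 2. These coefficients belong to the class and satisfy $\|C_t\|\le1/2$. The regression part of Lemma 4 gives the result. ∎

### Proof of Theorem 4

Let $\mathsf H$ be the orthonormal two-dimensional Haar transform. On a dyadic square of side $h$, joining pairs of pixels by row-and-column paths shows that $\sum|B-\bar B|$ is at most $h$ times the total variation in that square. Here $\bar B$ is the mean over the square. Its three Haar functions have entries $\pm1/h$ and mean zero. Summing over squares and scales gives
$$\|\mathsf HB_r\|_1\le3\log_2(p)\,v_r+1\le c\ell v_r.\tag{15}$$

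*Step 1: Efficient upper bound.* Define $\mathcal K_1$ by $\|w_r\|_\infty\le1$ and $\|w_r\|_1\le k_r$ for each column $w_r$. Define $\mathcal K_2$ by the image constraints, scaled by $\sqrt n/2$. Take
$$|w|_1^d=\tfrac12\Big(T^{-1/2}\sum_tw_t^d+T^{-d/4}\|w\|^d\Big),\qquad|B|_2^d=(pq)^{-1/2}\sum_j(\mathsf HB)_j^d.$$
These are test seminorms. Indeed, $\|w\|^d$ is a multiple of a Gaussian moment, and its tensor is the symmetrization of $I_T^{\otimes d/2}$, which has norm at most $T^{d/4}$.

Put $\kappa=(2\sqrt{Tpq})^{1/d}$. In Haar coordinates, each entry of an array $X$ is at most $\kappa\|X\|_\vee$ in absolute value, and each column has norm at most $\kappa T^{1/4}\|X\|_\vee$. Also $\|w_r\|^2\le k_r$. So, for $X=\frac{\sqrt n}2\sum_rw_r\otimes B_r$ in the class,
$$\|X\|^2=\frac{\sqrt n}2\sum_r\langle X,w_r\otimes B_r\rangle\le c\ell\kappa\|X\|_\vee\sqrt n\sum_rv_r\min\big(k_r,\sqrt{k_r}\,T^{1/4}\big).$$
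This proves (4) with $\Delta'=c\ell\kappa nT\Psi$.

For known weights, use convex least squares. Its risk is at most twice the Gaussian width of the constraint set. By (15), this is at most $\ell^c\sum_rv_r\sqrt{nk_r}$.

For known images, project each row onto their span and soft-threshold its norm at $\sqrt R+\sqrt{2\log T}$. This map is 1-Lipschitz. Each nonzero row contributes at most $c\ell$ to its risk. By Gaussian concentration, each zero row contributes at most $2/T$. At the true sparse weights, the risk is therefore at most $c\ell\sum_rk_r$.

Both known-factor bounds are at most $\ell^cnT\Psi$, since $n_r\le\min(nk_r,n^2)$ and $v_r\ge1$. The proofs of Theorems 1 and 3 now give the first claim.

*Step 2: Lower bound.* To draw a $k$-sparse sign vector in $\mathbb R^M$, take $k$ disjoint blocks of size $\lfloor M/k\rfloor$ and place one random sign uniformly in each. Two independent draws $\omega,\omega'$ share a binomial number $K$ of positions, with $\mathbb EK\le2k^2/M$. Khintchine's inequality and $\mathbb EK^j\le(\mathbb EK+j)^j$ give
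$$\big(\mathbb E\langle\omega,\omega'\rangle^d\big)^{1/d}\le\sqrt2\,d\max(1,k/\sqrt M).\tag{16}$$

Choose $r$ with the largest term in $\Psi$, and set the other components to zero. Let $w_r$ be such a vector with $k=k_r$. Independently, let $B_r$ be $b$ times such a vector with $s$ nonzero pixels, where
$$s=\lfloor v_r\sqrt{n_r}\rfloor\le\sqrt{pq},\qquad b=\frac1{20d^2R\sqrt{n_r}}.$$
Then $\|B_r\|_{\rm TV}\le4sb\le v_r$ and $\|B_r\|\le1/(2R)$.

By (16), the overlap of two draws of $\sqrt n(C_t)_t$ has $L^d$ norm at most $2d^2n_rb^2\le1/(100d^2)$. Lemma 4 gives risk at least $0.99k_rsb^2/T\ge\ell^{-c}\Psi$.

*Step 3: Exhaustive search.* Keep the Haar coefficients of $B_r$ whose absolute values exceed $(nk_r)^{-1/2}$. By (15), there are at most $c\ell v_r\sqrt{nk_r}$ of them, and the discarded coefficients have squared norm at most $c\ell v_r/\sqrt{nk_r}$.

Enumerate the supports of the weights and retained coefficients, and round their values to a grid of mesh $(nTpqR)^{-2}$. The log-cardinality of the resulting list, and its squared approximation error for $\Theta$, are both at most $\ell^c\sum_r(v_r\sqrt{nk_r}+k_r)$. Lemmas 3 and 5 finish the proof. ∎

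### A.1 Technical Lemmas

**Lemma 1.** *If $\Delta_d>0$, there are test seminorms of degree $2^{m-1}d$ for which (4) holds with $\Delta'=2R^{2m}\Delta_d$.*

*Proof. Step 1: A test for the whole class.* Put $\lambda^2=2\Delta_d$ and $\mathcal S=\{X\in\mathcal C:\|X\|=\lambda\}$. The class is star-shaped, so there is nothing to prove if $\mathcal S$ is empty.

Otherwise let $M$ be the point of smallest norm in $\operatorname{conv}\{X^{\otimes d}:X\in\mathcal S\}$. Since $\|\mathbb E\Theta^{\otimes d}\|^2=\mathbb E\langle\Theta,\Theta'\rangle^d$, definition (3) gives $\|M\|>1$. Minimality gives $\langle M,X^{\otimes d}\rangle\ge\|M\|^2$ on $\mathcal S$. So the test seminorm $|\cdot|_*$ with tensor $M/\|M\|$ is at least one on $\mathcal S$. By homogeneity,
$$\|X\|\le\lambda\max(1,|X|_*)\quad\text{for all }X\in\mathcal C.$$

*Step 2: Convex majorants.* For even $k$, the convex cone generated by the tensors $a^{\otimes k}$ is closed. Let $G$ have order $k$ and $\|G\|\le1$, and let $F$ be its projection onto this cone. Then $\|F\|\le1$ and $\langle G-F,x^{\otimes k}\rangle\le0$ for all $x$. Hence some test seminorm satisfies $|x|^k\ge\langle G,x^{\otimes k}\rangle$.

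Applying this to the tensor square shows that every test seminorm is dominated by one of twice its degree.

*Step 3: Splitting the modes.* Consider a test seminorm of degree $k$ on a product space $\mathcal H\otimes\mathcal H'$. Reshape its tensor into a matrix $G$ between $\mathcal H^{\otimes k}$ and $(\mathcal H')^{\otimes k}$. The singular value decomposition and the Cauchy–Schwarz inequality give
$$|x\otimes y|^{2k}\le\big\langle(GG^\top)^{1/2},x^{\otimes2k}\big\rangle\,\big\langle(G^\top G)^{1/2},y^{\otimes2k}\big\rangle.$$
Both square roots have norm $\|G\|\le1$. By Step 2, $|x\otimes y|$ is bounded by a product of two test seminorms of degree $2k$. Splitting $m-1$ times and equalizing the degrees gives
$$|\otimes_iv_i|_*\le\prod_i|v_i|_i.$$

*Step 4: Rank $R$.* Each $X\in\mathcal C$ lies in a product of spaces of dimension at most $R$. In the $i$th space, choose a basis of the kernel of $|\cdot|_i$ and complete it by lifting an Auerbach basis of the quotient. The coordinate functionals of the lifted vectors extend to admissible vectors by Hahn–Banach.

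Expand $X$ in the product basis. By Step 3, terms containing a kernel vector have $|\cdot|_*$ equal to zero, and each other term has $|\cdot|_*\le\|X\|_\vee$. Thus $|X|_*\le R^m\|X\|_\vee$. Combine this with Step 1. ∎

**Lemma 2.** *Use the conventions and the notion of proxy from the proof of Theorem 1.*

*(i) Given a known linear map $\mathcal L$, one can draw a unit vector $h$ such that, for any given $x$, the bound $\|\mathcal Lx\|\lesssim\|\mathcal L\|\,|\langle h,x\rangle|$ holds outside two exceptional events.*

*(ii) Let $G$ be a known tensor of order $k$, and let $x_1,\dots,x_k$ have proxies. Using each proxy once, one can compute unit vectors $h_1,\dots,h_k$ such that*
$$|\langle G,x_1\otimes\cdots\otimes x_k\rangle|\le\|G\|\prod_{j=1}^kL\big(1+|\langle h_j,x_j\rangle|\big),\qquad L\lesssim1.$$
*This holds outside $3k$ exceptional events, provided that the $k$ proxy error bounds hold.*

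*Proof.* Zero maps are trivial. For (i), draw a standard normal $g$ and set $h=\mathcal L^\top g/\|\mathcal L^\top g\|$. By (CW), $|\langle g,\mathcal Lx\rangle|\ge\delta^m\|\mathcal Lx\|$. By (M), $\|\mathcal L^\top g\|\le\|\mathcal L\|/\delta$. These two bounds give the claim.

For (ii), let $G_0=G$, and let $\mathcal L_j$ contract its argument with the first mode of $G_{j-1}$. Draw $h_j$ by (i) for this map. Then draw the proxy $\widetilde x_j$ for the same map, and set $G_j=\mathcal L_j\widetilde x_j$. Part (i) and the proxy bound give
$$\|G_j\|\lesssim\big(1+|\langle h_j,x_j\rangle|\big)\|G_{j-1}\|.$$
The scalar $s_j=\langle G_j,x_{j+1}\otimes\cdots\otimes x_k\rangle$ has conditional mean $s_{j-1}$, so (CW) gives $|s_j|\ge\delta^m|s_{j-1}|$. Since $|s_k|=\|G_k\|$, the two recursions prove the claim. ∎

**Lemma 3.** *Among $K$ fixed candidates, let $\Theta^*$ be nearest to $\Theta$ and let $\widehat\Theta$ be nearest to $\Theta+Z$. Then*
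$$\mathbb E\|\widehat\Theta-\Theta\|^2\le2\|\Theta^*-\Theta\|^2+c\log(2K).$$

*Proof.* Let $\xi$ be the largest absolute component of $Z$ along the unit directions from $\Theta^*$ to the other candidates. Then
$$\|\widehat\Theta-\Theta\|^2-\|\Theta^*-\Theta\|^2\le2\xi\big(\|\widehat\Theta-\Theta\|+\|\Theta^*-\Theta\|\big).$$
Hence $\|\widehat\Theta-\Theta\|\le\|\Theta^*-\Theta\|+2\xi$, and $\mathbb E\xi^2\le c\log(2K)$. ∎

**Lemma 4.** *Let $\Theta$ have a symmetric law with $\|\Theta\|=\lambda$ and*
$$\gamma:=\big(\mathbb E\langle\Theta,\Theta'\rangle^d\big)^{1/d}\le\frac1{100d^2}.$$
*Every polynomial estimator $f$ of degree at most $d/2$ has $\mathbb E\|f-\Theta\|^2\ge0.99\lambda^2$. This holds in model (2), and also under Assumption 3 when $\Theta=\sqrt n(C_t)_t$ and $\|C_t\|\le1/2$.*

*Proof. Step 1: Hermite expansion.* Let $Q$ be the standard normal law of the data at $\Theta=0$, and let $P$ be the mixture law. In model (2), let $L_{\Theta,j}$ be the degree-$j$ Hermite component of the likelihood ratio. Then
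$$\langle L_{\Theta,j},L_{\Theta',j}\rangle_Q=\langle\Theta,\Theta'\rangle^j/j!.$$

In regression, Mehler's formula shows that only even degrees occur. Let $L_{\Theta,j}$ be the component of degree $2j$. Then
$$\langle L_{\Theta,j},L_{\Theta',j}\rangle_Q=\sum_{\sum a_{ti}=j}\ \prod_{t,i}\langle C_t,C_t'\rangle^{a_{ti}}.$$
Each product is a positive semidefinite kernel, also after multiplication by $\langle\Theta,\Theta'\rangle$, so its expectation is nonnegative. Inserting multinomial coefficients can thus only increase the expectation, and it turns the sum into $\langle\Theta,\Theta'\rangle^j$.

In both models, therefore,
$$\|\mathbb E_\Theta L_{\Theta,j}\|_Q^2\le\gamma^j\quad(j\le d),\qquad\|\mathbb E_\Theta[\Theta L_{\Theta,j}]\|_Q^2\le\gamma^{j+1}\quad(j<d).$$

*Step 2: Comparison of second moments.* Put $h=d/2$. Gaussian hypercontractivity (Janson, 1997) states that $\|g\|_{L^s}\le(s-1)^{\deg(g)/2}\|g\|_{L^2}$ for polynomials $g$ and $s\ge2$. Combine it with Hölder's inequality, using exponents $1+1/h$ and $h+1$. For each entry $f_a$ of $f$,
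$$\big|\mathbb E_Q[f_a^2\,\mathbb E_\Theta L_{\Theta,j}]\big|\le e^2(h\sqrt\gamma)^j\,\mathbb E_Qf_a^2.$$
Sum over $1\le j\le d$. Since $h\sqrt\gamma\le1/20$ and $e^2/19<1/2$, we obtain $\|f\|_P^2\ge\|f\|_Q^2/2$.

*Step 3: Correlation.* The term $j=0$ vanishes by symmetry. By orthogonality and the Cauchy–Schwarz inequality,
$$\mathbb E\langle f,\Theta\rangle\le\|f\|_Q\Big(\sum_{j=1}^h\gamma^{j+1}\Big)^{1/2}\le2\gamma\|f\|_P.$$
Hence $\mathbb E\|f-\Theta\|^2\ge\lambda^2-4\gamma^2$. Finally, $\gamma\le\min(\lambda^2,1/400)$. ∎

**Lemma 5.** *Under Assumption 3, one pass through the data of source $t$ produces a vector whose law is within total variation distance $2e^{-n/8}$ of $N(\frac{\sqrt n}2C_t,I)$.*

*Proof.* Draw $K\sim\operatorname{Poisson}(n/8)$ and set $n'=1+2K$. For the analysis, suppose that the source has infinitely many observations, and put
$$S=\frac{\sum_{i\le n'}y_{ti}X_{ti}}{\big(\sum_{i\le n'}y_{ti}^2\big)^{1/2}}.$$
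Given $y_{ti}$, the image has law $N(y_{ti}C_t,I-C_tC_t^\top)$. Thus $S=\chi C_t+\xi$, where $\chi^2\sim\chi^2_{1+2K}$ and $\xi\sim N(0,I-C_tC_t^\top)$ is independent of $\chi$.

By the Poisson mixture representation of the noncentral chi-squared distribution, $\chi$ has the law of $|\sqrt n/2+g|$ with $g$ standard normal. Without the absolute value, $S$ would have exactly the required law. Removing the absolute value changes $S$ with probability at most $e^{-n/8}$.

The algorithm outputs $S$ if $n'\le n$ and zero otherwise. The Poisson Chernoff bound gives $\mathbb P(n'>n)=\mathbb P(K\ge n/2)\le e^{-n/8}$, which completes the proof. ∎
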